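# Spinning Up on Manifolds: Quaternion PD Sliding Control Can Diverge Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the sign switch in the quaternion sliding variable of Lopez and Slotine is harmless once the loop is closed. Their nonlinear PD controller, with inertia $J$ and gain $K$, is shown to be globally exponentially stable if $JK+KJ$ is positive definite. If this matrix has a negative eigenvalue, some solutions instead stall at a half-turn error. The main result is that the controller can also diverge. For every sufficiently slender body there is an open set of ill-conditioned positive-definite gains for which the angular velocity error grows exponentially from 99% of the initial states at each sufficiently high speed. Any fraction below one is attainable. The divergence survives bounded disturbances and narrow hysteresis, and it disappears if the switch is deleted.

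## I. INTRODUCTION

No continuous static feedback can globally stabilize the attitude of a rigid body [1]. A long-standing practice is to multiply the quaternion error by the sign of its real part, which also steers the body along the shorter rotation [2], [3]. Lopez and Slotine [4] place this sign inside a sliding variable $s$ and derive a nonlinear PD controller with $J\dot s=-Ks$. Global exponential convergence is asserted for diagonal gains in [4, Theorem 1]. It is asserted for all positive-definite gains in [5, Theorem 1], where it supports an analysis of cascaded flight control. However, both proofs differentiate a quadratic function of $s$ with the sign held fixed, and $s$ jumps whenever the error passes through a half-turn.

Some hazards of the sign are known. Mayhew, Sanfelice, and Teel [6] showed that small measurement noise can hold a sign-based feedback near a half-turn, and they used hysteresis as a remedy. Their backstepping controller, like the scheme in [7], accounts for jumps of the Lyapunov function by making the switch depend on angular velocity. It is also classical that switching between stable systems can cause instability [8]. These results do not determine what the attitude-only switch of [4] does when the measurements and the model are *exact*.

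The main contribution of this work is a proof that this switch can spin the body up *without bound*. For sufficiently slender bodies and an open set of positive-definite gains, all but a prescribed fraction of the fast initial states diverge exponentially (Theorem 2). This happens although $s^\top Js$ decreases between any two switches. The second contribution is the sharp condition $JK+KJ\succ0$ under which the global claim is correct (Theorem 1). Together they show that the cited theorems are false as stated, and they identify the missing hypothesis.

## II. BACKGROUND & PROBLEM FORMULATION

Write a unit quaternion as $q=(q^\circ,\vec q\,)$ and identify vectors with pure quaternions. The body obeys $J\dot\omega=-\omega\times J\omega+M_b+d$, with inertia $J\succ0$ and a bounded measurable disturbance $d$. Let $q_e=q_d^*\otimes q$ have rotation matrix $R_e$. As in [5], put $\bar\omega_d=R_e^\top\omega_d$ and $\omega_e=\omega-\bar\omega_d$. The sliding variable and controller are

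$$s=\omega_e+\lambda\sigma\vec q_e,\qquad M_b=J\dot{\bar\omega}_d+\omega\times J\omega-\lambda\sigma J\dot{\vec q}_e-Ks.\tag{1}$$

Here $\lambda>0$, $K=K^\top\succ0$, and $\sigma=\mathrm{sgn}_+(q_e^\circ)$, which is $1$ if $q_e^\circ\ge0$ and $-1$ otherwise. Every such $K$ is diagonal in suitable body axes.

Only errors appear below, so the subscript $e$ is dropped. With $A=J^{-1}K$, the closed loop for any reference is

$$\dot q=\tfrac12q\otimes\omega,\qquad \dot\omega=-A(\omega+\lambda\sigma\vec q\,)-\lambda\sigma\dot{\vec q}+J^{-1}d.\tag{2}$$

The eigenvalues of $A$ are positive, and $A+A^\top$ is congruent to $JK+KJ$.

An *exact solution* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (2) almost everywhere with $\sigma=\mathrm{sgn}_+(q^\circ)$. A *$\delta$-solution* allows any measurable $\sigma(t)\in[-1,1]$ that equals the sign of $q^\circ$ whenever $|q^\circ|>\delta$. This class contains the exact solutions and the solutions with hysteresis of half-width $\delta$. It also contains the Filippov solutions, which exist from every initial state.

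Consider a transversal crossing of $q^\circ=0$, and let $n$ be the value of $\sigma\vec q$ just before it. Then $n^\top\omega>0$, and $s$ jumps from $\omega+\lambda n$ to $\omega-\lambda n$. Hence

$$\Delta(s^\top Js)=-4\lambda\,n^\top J\omega,\qquad \Delta\|s\|^2=-4\lambda\,n^\top\omega<0.\tag{3}$$

For $d=0$ the flow decreases $s^\top Js$ but may increase $\|s\|^2$. A jump decreases $\|s\|^2$ but may increase $s^\top Js$. The goal of this work is to find when this conflict matters and how much harm it can do.

## III. CONVERGENCE AND STALLING

### A. Overview

This section first extends (3) to solutions whose switching times may accumulate. It then shows that convergence holds robustly in $J$ only when the flow also contracts the Euclidean norm of $s$.

### B. Dissipation at the Switch

**Lemma 1.** *Along every exact solution, $\frac{d}{dt}\|s\|^2\le-2s^\top As+2s^\top J^{-1}d$ in the sense of distributions.*

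*Proof.* Let $x=q^\circ$. Then $\dot x=-\frac12\vec q^{\,\top}\omega$ is locally Lipschitz, and almost everywhere

$$\|s\|^2=\|\omega\|^2+\lambda^2\|\vec q\,\|^2-4\lambda\tfrac{d}{dt}|x|.$$

Letting $\epsilon\to0$ in $(\sqrt{x^2+\epsilon})''\ge x\ddot x/\sqrt{x^2+\epsilon}$ gives Kato's inequality $|x|''\ge\sigma\ddot x$, because $\ddot x=0$ almost everywhere on $\{x=0\}$. Since $\sigma^2=1$, it follows that $\frac{d}{dt}\|s\|^2\le2s^\top(\dot\omega+\lambda\sigma\dot{\vec q}\,)$. Now use (2). ∎

### C. A Sharp Gain Condition

Theorem 1 pairs Lemma 1 with a converse. The solution built in part (b) is a chattering motion of the kind known for relay systems of relative degree two [9], [10].

**Theorem 1.** *Let $\lambda>0$.*

*(a) If $JK+KJ\succ0$, there are $c,C>0$ such that every exact solution satisfies*

$$\|\vec q(t)\|+\|\omega(t)\|\le Ce^{-ct}\big(\|\vec q(0)\|+\|\omega(0)\|\big)+C\|d\|_\infty.$$

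*For $d=0$, an exact solution exists from every initial state.*

*(b) If $JK+KJ$ has a negative eigenvalue and $d=0$, some exact solution satisfies $q^\circ\to0$ and $\omega\to0$. All its crossings of $q^\circ=0$ are transversal.*

*Proof.* (a) Choose $a>0$ with $s^\top As\ge a\|s\|^2$. Lemma 1 gives

$$\tfrac{d}{dt}\|s\|^2\le-a\|s\|^2+\|J^{-1}d\|^2/a.$$

The function $U=1-|q^\circ|$ satisfies $U\le\|\vec q\,\|^2\le2U$ and

$$\dot U=\tfrac12\sigma\vec q^{\,\top}s-\tfrac\lambda2\|\vec q\,\|^2\le-\tfrac\lambda4U+\tfrac1{4\lambda}\|s\|^2.$$

These two inequalities give the estimate.

For $d=0$, put $x=q^\circ$ and $y=\dot q^\circ$. Then

$$\dot y=\tfrac12\vec q^{\,\top}A\omega-\tfrac14x\|\omega\|^2+\tfrac\lambda2\sigma\big(\vec q^{\,\top}A\vec q-xy\big).\tag{4}$$

Local existence is clear unless $x=y=0$. At such a point $\dot y$ is larger for $\sigma=1$ than for $\sigma=-1$, so $\sigma\dot y>0$ for at least one sign. The smooth flow with that sign is locally an exact solution. Linear growth of (2) extends it to $[0,\infty)$.

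(b) *Choice of axis.* Take $w_0$ with $w_0^\top Aw_0<0$, and let $w=e^{-tA}w_0$. The function $w^\top Aw$ tends to zero, so at some time it is negative with positive derivative. That derivative is $-\|Aw\|^2-w^\top A^2w$. Hence there is a unit vector $\nu$ with

$$\nu^\top A\nu<0,\qquad \gamma:=\nu^\top A^2\nu/\nu^\top A\nu>0.$$

*Coordinates.* Work near $(q,\omega)=(\nu,0)$, with $o(\cdot)$ referring to a shrinking neighborhood. Write the vector field (2) as $f+\sigma g$. The field $f$ vanishes when $\omega=0$. The field $g$ moves only $\omega$, and it is transversal to $\{y=0\}$ by (4).

Let $m=\vec q/\|\vec q\,\|$. The $g$-orbit of a point meets $\{y=0\}$ at an angular velocity in $m^\perp$. Let $z\in\mathbb R^2$ be its components in a smooth basis of $m^\perp$. Then $(x,y,z,m)$ are smooth coordinates, $g$ changes only $y$, and $\omega=0$ exactly when $y=z=0$.

To first order $z=\Pi\omega$, where $\Pi$ projects onto $\nu^\perp$ along $A\nu$. Therefore

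$$\begin{aligned}\dot y&=-b(m)\sigma+a_0(z,m)-\gamma y+o(|x|+|y|),\\ \dot z&=Hz+O(|y|)+o(\|z\|),\qquad \dot m=O(|y|+\|z\|).\end{aligned}$$

Here $b=-\frac\lambda2m^\top Am>0$, the function $a_0=O(\|z\|)$ is smooth, and $H=-\Pi A|_{\nu^\perp}$. The Schur complement formula gives $\det H=\det A/\nu^\top A\nu<0$. Thus $H$ has eigenvalues $h_-<0<h_+$. Call the corresponding coordinates $z_-$ and $z_+$.

*Decay of the chattering.* The function

$$E=b|x|-a_0x+\tfrac12y^2+\tfrac\gamma2xy$$

is comparable to $|x|+y^2$. Since $\dot b$ and $\dot a_0$ are $o(1)$,

$$\dot E=-\tfrac\gamma2\big(b|x|+y^2\big)+o(|x|+y^2).$$

So $-2\gamma E\le\dot E\le-\gamma E/4$ in a small neighborhood. If $E(0)>0$, then $E$ stays positive and all crossings are transversal. Such solutions are unique and depend continuously on their initial states while they remain in the neighborhood.

*Shooting.* Fix $0<c<\min(\gamma/8,|h_-|)$ and a small $\epsilon>0$. Start from $x=0$, $y=\epsilon^2$, $m=\nu$, $z_-=0$, and $z_+\in[-\epsilon,\epsilon]$. Consider the funnel $\max|z_\pm|\le\epsilon e^{-ct}$.

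Inside it, $|y|\le C\epsilon^2e^{-ct}$ and $\|m-\nu\|\le C\epsilon$, so the estimates above remain valid. The flow points strictly inward on the $z_-$ faces and strictly outward on the $z_+$ faces. The initial values that exit through the two $z_+$ faces form disjoint, nonempty, relatively open subsets of $[-\epsilon,\epsilon]$. By connectedness some solution never exits, and along it $x,y,z\to0$. ∎

**Corollary 1.** *Fix $K$ and $\lambda$, and let $d=0$. All exact solutions converge to zero error for every inertia in some neighborhood of $J$ if and only if $JK+KJ\succ0$.*

*Proof.* The condition is open, so part (a) gives sufficiency. If $w^\top JKw\le0$ for some $w\ne0$, then part (b) applies to $J-\epsilon I$ for all small $\epsilon>0$. ∎

## IV. EXPONENTIAL SPIN-UP

### A. Overview

The stalled solution was found by shooting, so almost global convergence might still seem possible. This section rules that out in general. Let

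$$u=\omega/\|\omega\|,\qquad v=Ru$$

be the spin axis in the body frame and in the desired frame. At high speed the switches average to a drift of $u$ and $v$. When $A$ is close to a shear, this drift repeatedly holds $u$ where the shear increases $\|\omega\|$.

Until Theorem 2, let $\lambda=\pi\varepsilon$ and let $e_1,e_2,e_3$ be a right-handed orthonormal basis. Write $P_v=I-vv^\top$.

### B. Averaged Dynamics

Call a $(1/\alpha)$-solution *$\alpha$-admissible* if

$$\|A-e_1e_2^\top-\alpha e_3e_3^\top\|\le1/\alpha,\qquad \|\omega(0)\|\ge\alpha^3\big(1+\|J^{-1}d\|_\infty\big).\tag{5}$$

An *averaged motion* is a locally Lipschitz curve $(\ell,\theta,v)\in\mathbb R\times\mathbb S^1\times\mathbb S^2$ on $[0,\infty)$ with two properties. First, almost everywhere,

$$|\dot\ell+\sin\theta\cos\theta|\le2\varepsilon,\qquad|\dot\theta-\sin^2\theta|\le2\varepsilon,\qquad\|\dot v\|\le2\varepsilon.\tag{6}$$

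Second, with $u=(\cos\theta,\sin\theta,0)$, whenever $D:=\|u+v\|>0$,

$$\dot\theta=\sin^2\theta+\frac\varepsilon D(v_1\sin\theta-v_2\cos\theta),\qquad \dot v=\frac\varepsilon DP_vu.\tag{7}$$

Uniqueness at $D=0$ is not needed. Lemma 2 shows that $\ell$ represents the logarithm of the speed.

**Lemma 2.** *Fix $\varepsilon$. Consider $\alpha_j$-admissible solutions with $\alpha_j\to\infty$ and $u_j(0)$ bounded away from $\pm e_3$, where $J,K,d$ may depend on $j$. There are a subsequence and an averaged motion such that $v_j\to v$ locally uniformly, the azimuth of $u_j(0)$ tends to $\theta(0)$, and*

$$\omega_j(t)/\|\omega_j(0)\|\to e^{\ell(t)}u(t)\quad\text{for every }t>0.$$

*Proof.* Omit $j$, fix a bounded time interval, and put $w=\omega/\|\omega(0)\|$. Since $-w^\top Aw\le2\|w\|^2$, (2) shows that $w$ is bounded and that

$$\dot w=-w_2e_1-\alpha w_3e_3-\tfrac\lambda2\|w\|\,\sigma\,\mathrm{Im}(q\otimes u)+O(1/\alpha).\tag{8}$$

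Hence $|w_3|\le e^{-\alpha t}+C/\alpha$. The planar part $\bar w=(w_1,w_2)$ satisfies $\|\dot{\bar w}\|\le C(\|\bar w\|+e^{-\alpha t}+1/\alpha)$. It is therefore uniformly Lipschitz and, for large $\alpha$, bounded away from zero. The identities $\dot Ru=0$ and $R\,\mathrm{Im}(q\otimes u)=\mathrm{Im}(q\otimes v)$ give

$$\dot v=-RP_uAu-\tfrac\lambda2\sigma P_v\,\mathrm{Im}(q\otimes v)+O(1/\alpha).\tag{9}$$

Divide time into intervals on which $\vartheta=\frac12\int\|\omega\|\,dt$ advances by $2\pi$. Each has length $O(\alpha^{-3})$. On each one, $w,u,v$ are constant up to $O(\alpha^{-2})$. To the same accuracy, $q$ runs uniformly around the great circle $\{q:q\otimes u=v\otimes q\}$.

The mean of $R$ on this circle is $vu^\top$, so the first term of (9) has mean $O(1/\alpha)$. Thus $v$ is uniformly close to a curve with Lipschitz constant $\lambda/2+o(1)$. Arzelà–Ascoli and a diagonal argument give a limit of $(\bar w,v)$. It satisfies (6) because $\lambda/2<2\varepsilon$.

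Now take a compact time interval in $(0,\infty)$ on which the limit has $D>0$. With $n=(u+v)/\|u+v\|$, the great circle can be written as

$$q=-n\cos\vartheta-(n\otimes u)\sin\vartheta,\qquad q^\circ=(n^\top u)\sin\vartheta.$$

Since $n^\top u$ is bounded below, $\sigma=\mathrm{sgn}\sin\vartheta$ except on a fraction $o(1)$ of each revolution. The mean of $\sigma q$ therefore tends to $-\frac2\pi n\otimes u=-\frac2\pi v\otimes n$. It follows that

$$\langle\sigma q\otimes u\rangle\to\tfrac2\pi n,\qquad\langle\sigma q\otimes v\rangle\to\tfrac2\pi\big(2(n^\top v)v-n\big).$$

In the limit, $\dot{\bar w}$ is the planar part of $-w_2e_1-\varepsilon\|\bar w\|n$, and $\dot v=\varepsilon P_vn$. These equations give (7). ∎

### C. A Growth Cycle

Write $v=(\rho\cos\phi,\rho\sin\phi,\zeta)$ with $\rho=\sqrt{1-\zeta^2}$, and let $\psi=\theta-\phi$. Then $D^2=2+2\rho\cos\psi$, and (7) becomes

$$\dot\theta=\sin^2\theta+\frac{\varepsilon\rho\sin\psi}{D},\qquad\dot\phi=\frac{\varepsilon\sin\psi}{\rho D},\qquad\dot\zeta=-\mu\zeta,\tag{10}$$

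where $\mu=\varepsilon\rho\cos\psi/D$. For $0<\beta\le\frac12$, define

$$\mathcal K=\big\{(\theta,v):-\tfrac12\le\theta\le0,\ \ \tfrac14\sqrt\varepsilon\le\phi\le\beta,\ \ \zeta^2\le\beta\phi\big\}.$$

Lemma 3 shows that a passage through $\mathcal K$ produces a large gain in speed. Lemma 4 returns the motion to $\mathcal K$ at a much smaller cost. In both, $c$ and $C$ denote positive absolute constants, and $L=\log(1/\varepsilon)$.

**Lemma 3.** *For small $\varepsilon$, every averaged motion starting in $\mathcal K$ reaches $\theta=\frac12$ with $|\phi|,|\zeta|\le C\sqrt{\beta\varepsilon}$. By then $\ell$ has increased by at least $c\varepsilon^{-1/4}$.*

*Proof.* While $|\psi|\le1$, the quantity $|\zeta|$ is nonincreasing, $\rho^2\ge\frac34$, $\sqrt2\le D\le2$, and $\mu\ge\varepsilon/5$. The coefficient $k=\rho\sin\psi/(D\psi)$ then satisfies $\frac13\le k\le k/\rho^2\le1$, and

$$\dot\theta=\sin^2\theta+\varepsilon k\psi,\qquad\dot\phi=\frac{\varepsilon k}{\rho^2}\psi,\qquad\dot\psi=\sin^2\theta-\frac{\varepsilon k\zeta^2}{\rho^2}\psi.\tag{11}$$

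Put $\phi_0=\phi(0)$ and $B=\sqrt{\varepsilon\phi_0}$. Note that $B\ge\frac12\varepsilon^{3/4}$ and $B/\phi_0\le2\varepsilon^{1/4}$.

*Step 1: $\psi$ reaches zero.* Let $p=-\theta$ and $h=-\psi=\phi+p$. Let $[0,t_1)$ be the maximal interval on which $h>0$. On it, $p\ge0$, $\dot h\le-\sin^2p$, and $\phi$ decreases. In particular $h\le1$. If $3B\le p\le\frac12$, then $\dot p\le-p^2/2+B^2+\varepsilon p\le-p^2/4$. Hence $p\le\frac12$ and

$$p(t)\le3B+4/(8+t).\tag{12}$$

The region $\mathcal R=\{\sin^2p\ge\varepsilon h/6\}$ is forward invariant on $[0,t_1)$, since $\dot p>0$ and $\dot h\le0$ on its boundary. Outside $\mathcal R$ one has $p\le B$ and $\dot p\ge\varepsilon h/6\ge-\dot\phi/6$. Before entry, therefore, $\phi\ge\phi_0-6B\ge\phi_0/2$ and $\dot p\ge B^2/12$. So the motion is in $\mathcal R$ at a time $t_0\le12/B$ with $\phi(t_0)\ge\phi_0/2$.

In $\mathcal R$ one has $\dot h\le-\varepsilon h/6$, so $h$ reaches $\varepsilon/24$ within time $CL/\varepsilon$. At that moment $p\ge\varepsilon/12$, and hence $\phi\le-\varepsilon/24$. Afterwards $p\ge-\phi\ge\varepsilon/24$ and $\dot h\le-c\varepsilon^2$. Consequently

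$$t_1\le CL/\varepsilon,\qquad p_1:=p(t_1)=-\phi(t_1)\ge\varepsilon/24.\tag{13}$$

*Step 2: the gain.* On $[t_0,t_1]$ one has $-\dot\phi\le\varepsilon h\le CBp$. Indeed, if $p\le\phi_0$, then $\varepsilon h$ is at most both $6p^2$ and $2B^2$. Otherwise $\varepsilon h\le2\varepsilon p$. Since $\phi$ drops by at least $\phi_0/2$,

$$\int_0^{t_1}p\,dt\ge c\phi_0/B\ge c\varepsilon^{-1/4}.$$

By (6), $\dot\ell\ge p/2-2\varepsilon$. So $\ell$ gains at least $c\varepsilon^{-1/4}-CL$ on $[0,t_1]$.

*Step 3: contraction of $v$.* Let $G=\exp(-\int_0^{t_1}\mu\,dt)$. Integrating $\dot v_2=-\mu v_2-(\varepsilon/D)\sin p$ and using (12) and (13),

$$Gv_2(0)-v_2(t_1)\le\varepsilon\int_0^{t_1}e^{-\varepsilon(t_1-t)/5}p\,dt\le15B+C\varepsilon L\le CB.$$

Here $v_2(0)\ge\phi_0/2$ and $-v_2(t_1)\ge p_1/2$. Thus $p_1\le CB\le C\sqrt{\beta\varepsilon}$ and

$$|\zeta(t_1)|=G|\zeta(0)|\le C(B/\phi_0)\sqrt{\beta\phi_0}=C\sqrt{\beta\varepsilon}.$$

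*Step 4: escape.* Follow the motion from $t_1$ until $\theta=\frac12$ or a time $\varepsilon^{-3/2}$ has elapsed. Since $\varepsilon\zeta^2\le C\varepsilon^2$, (11) gives

$$\psi(t)\ge\tfrac12\int_{t_1}^t\sin^2\theta\,dt'.\tag{14}$$

So $\theta$ and $\phi$ increase, and $\psi\le\theta+p_1\le1$.

While $\theta\le-p_1/2$, one has $\psi\le|\theta|$ and $\varepsilon\le48|\theta|$. Hence $\sin^2\theta\le\dot\theta\le C\sin^2\theta$. This stage lasts at most $C/\varepsilon$ and contributes at least $cp_1\ge c\varepsilon$ to the integral in (14).

Afterwards $\dot\theta\ge c(\theta^2+\varepsilon^2)$. So $\theta$ reaches $\frac12$ within a further time $C/\varepsilon$, and $\int\max(\theta,0)\,dt\le CL$. By (6), $\ell$ loses at most $CL$ in this step.

Finally, $\dot\phi\le\varepsilon\max(\theta,0)$ whenever $\phi\ge0$. Therefore $-p_1\le\phi\le C\varepsilon L\le B$. ∎

**Lemma 4.** *There is $\beta_1>0$ such that the following holds for small $\varepsilon$. Every averaged motion starting at $\theta=\frac12$ with $|\phi|,|\zeta|\le\beta_1\sqrt\varepsilon$ reaches $\theta=2\pi-\frac14$ with*

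$$\tfrac12\sqrt\varepsilon\le\phi\le5\sqrt\varepsilon,\qquad|\zeta|\le3\sqrt\varepsilon.$$

*By then $\ell$ has decreased by at most $L^2$.*

*Proof.* It suffices to prove the conclusion eventually along every sequence with $\varepsilon\to0$ and initial values $\phi,\zeta=o(\sqrt\varepsilon)$. Put

$$\tau=\sqrt\varepsilon\,t,\qquad X=(\theta-\pi)/\sqrt\varepsilon,\qquad F=\phi/\sqrt\varepsilon.$$

Stop at the first time that $X=2$, or $F-X=\frac12$, or $\tau=3$.

Until then, (6) gives $\phi,\zeta=O(\sqrt\varepsilon)$. Also $\theta$ increases and $\frac14\le\psi\le\pi-\frac12\sqrt\varepsilon$. The identity

$$D^2=4\rho\cos^2(\psi/2)+2(1-\rho)$$

gives $D\ge c\sqrt\varepsilon$. Hence $|\mu|\le C\sqrt\varepsilon$, and $\zeta$ remains $o(\sqrt\varepsilon)$. The same identity now gives $D=(2+o(1))\cos(\psi/2)$. So, uniformly,

$$\dot\theta=\sin^2\theta+(1+o(1))\,\varepsilon\sin(\theta/2),\qquad\dot\phi=(1+o(1))\,\varepsilon\sin(\theta/2).$$

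The angle $\theta$ reaches $\pi-\varepsilon^{1/4}$ at $\tau=o(1)$. From there, $dX/d\tau=(1+o(1))(1+X^2)$ and $dF/d\tau=1+o(1)$. Thus $\tau$ and $F$ both equal $\frac\pi2+\arctan X+o(1)$.

Let $F_*=\frac\pi2+\arctan2$, which lies in $(2.6,2.7)$. For $X\le2$ one has $\tau\le F_*+o(1)<3$ and $F-X\ge F_*-2-o(1)>\frac12$. The stop therefore occurs at $X=2$, with $F=F_*+o(1)$.

The remaining arc may meet $D=0$, so only (6) is used. For $\theta\in[\pi+2\sqrt\varepsilon,\,2\pi-\frac14]$,

$$\dot\theta\ge\sin^2\theta-2\varepsilon\ge(\tfrac12-o(1))\sin^2\theta.$$

This arc takes time at most $(1+o(1))/\sqrt\varepsilon$, during which $v$ moves by at most $(2+o(1))\sqrt\varepsilon$. The bounds on $\phi$ and $\zeta$ follow.

Throughout the passage, $\dot\theta\ge c(\sin^2\theta+\varepsilon)$. So $\int|\sin\theta|\,dt\le CL$, and $\ell$ loses $O(L)$. ∎

Fix $\beta$ so small that the output of Lemma 3 meets the hypothesis of Lemma 4. Equations (6) and (7) are invariant under rotation by $\pi$ about $e_3$. Let $\mathcal K'$ be the image of $\mathcal K$ under this rotation. For $\eta\in(0,1)$, put

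$$\mathcal C=\{(\theta,v):|\sin\theta|\ge\eta,\ |v_2|\ge\eta\}.$$

Proposition 1 shows that the cycle captures all of $\mathcal C$.

**Proposition 1.** *Fix $\eta$. For small $\varepsilon$, every averaged motion starting in $\mathcal C\cup\mathcal K\cup\mathcal K'$ lies in the interior of $\mathcal K\cup\mathcal K'$ at times $t_i\to\infty$ with $\ell(t_i)\to\infty$.*

*Proof.* By Lemmas 3 and 4, a motion starting in $\mathcal K$ returns to its interior with a gain in $\ell$ of at least $c\varepsilon^{-1/4}-L^2\ge1$. The same holds for $\mathcal K'$. Since $\dot\ell$ is bounded, the return times tend to infinity.

It remains to reach $\mathcal K\cup\mathcal K'$ from $\mathcal C$. By symmetry and compactness, it suffices to treat a sequence with $\varepsilon\to0$ and $v(0)\to v^0$, where $v_2^0\ge\eta$. Constants may now depend on $\eta$.

Over times $O(\varepsilon^{-1/2})$, the vector $v$ moves by $o(1)$. Near $\theta=\pi$, (7) then gives $\dot\theta\ge\sin^2\theta+c\varepsilon$. Together with (6), this brings $\theta$ into $[-\frac12,0]$ modulo $2\pi$ within time $O(\varepsilon^{-1/2})$. It stays there while $v_2>0$, because $\dot\theta=-\varepsilon v_2/D<0$ at $\theta=0$. By (6), $|\theta|=O(\sqrt\varepsilon)$ after a further time $\varepsilon^{-1/2}$.

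Now compare $v$, on the time scale $\varepsilon t$, with the solution of

$$v'=P_ve_1/\|e_1+v\|,\qquad v(0)=v^0.$$

This solution tends to $e_1$ with $v_2>0$ and $v_3/v_2$ constant. At some finite time it therefore satisfies $0<\phi<\beta$ and $\zeta^2<\beta\phi$. Up to that time its component $v_2$ is bounded below, so Gronwall's inequality gives uniform convergence of the averaged motions to it. They thus enter $\mathcal K$ for small $\varepsilon$. ∎

### D. Divergence of the Closed Loop

Let $\kappa(J)$ be the ratio of the largest to the smallest principal moment. Theorem 2 transfers the cycle to the true dynamics for all time.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $\kappa_0,\delta,r_0,c_0>0$ with the following property. Let $\kappa(J)\ge\kappa_0$ and $\lambda>0$. Then there are a unit vector $e_2$ and a nonempty open set of symmetric positive-definite gains $K$ for which every $\delta$-solution with*

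$$|e_2^\top u(0)|\ge\eta,\qquad|e_2^\top v(0)|\ge\eta,\qquad\|\omega(0)\|\ge r_0\big(\lambda+\|J^{-1}d\|_\infty/\lambda\big)$$

*satisfies*

$$\liminf_{t\to\infty}\frac1t\log\|\omega(t)\|\ge c_0\lambda.$$

*At each such speed, these initial states form a fraction $(1-\eta)^2$ of all attitudes and spin directions under the uniform measure.*

*Proof.* Fix $\varepsilon$ as in Proposition 1. Rescaling time multiplies $(\omega,\lambda,K,d)$ by $(a,a,a,a^2)$ for some $a>0$, so it is enough to treat $\lambda=\pi\varepsilon$.

Let $\mathcal Q\subset\mathbb S^2\times\mathbb S^2$ be the compact set on which $u_3^2\le1-\eta^2$ and $(\theta,v)\in\mathcal C\cup\mathcal K\cup\mathcal K'$, where $\theta$ is the azimuth of $u$. It contains the initial directions in the statement.

*Doubling.* There is an integer $\alpha$ such that every $\alpha$-admissible solution starting in $\mathcal Q$ is again in $\mathcal Q$, with at least twice its initial speed, at some time in $[1,\alpha]$.

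Otherwise, choose a counterexample for each integer $\alpha$ and apply Lemma 2. By Proposition 1, there is a time $T\ge1$ at which the limit lies in the interior of $\mathcal K\cup\mathcal K'$ with $e^{\ell(T)}>2$. It also has $u_3=0$. For large $\alpha$ in the subsequence, the counterexample is then in $\mathcal Q$ at time $T\le\alpha$ with more than twice its initial speed. This is a contradiction.

*Iteration.* Fix this $\alpha$, set $\delta=1/\alpha$, and choose $r_0$ so that the speed condition in (5) holds. Doubling the speed preserves (5). So there are times $t_i$ with gaps in $[1,\alpha]$ and $\|\omega(t_i)\|\ge2^i\|\omega(0)\|$. Linear growth of (2) gives $\|\omega(t_{i+1})\|\le C(1+\|\omega(t)\|)$ for $t\in[t_i,t_{i+1}]$, with $C$ independent of $i$. The lower exponential rate is thus at least $(\log2)/\alpha$.

*Choice of gain.* Let $J_1\le J_2\le J_3$ be the principal moments, with unit axes $f_1,f_2,f_3$, and let $\kappa=J_3/J_1$. Take the right-handed basis

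$$e_1=\frac{\sqrt\kappa f_1-f_3}{\sqrt{1+\kappa}},\qquad e_2=\frac{f_1+\sqrt\kappa f_3}{\sqrt{1+\kappa}},\qquad e_3=\pm f_2.$$

The unit vector along $J^{-1}e_2$ is $(\sqrt\kappa f_1+f_3)/\sqrt{1+\kappa}$, at distance $2/\sqrt{1+\kappa}$ from $e_1$. In this basis let

$$K=\mathrm{diag}\big(k_1,\ \|J^{-1}e_2\|^{-1},\ \alpha J_2\big).$$

Then

$$\|A-e_1e_2^\top-\alpha e_3e_3^\top\|\le\frac2{\sqrt{1+\kappa}}+\frac{k_1}{J_1}.$$

For $\kappa\ge\kappa_0:=16\alpha^2$ and $0<k_1<J_1/(2\alpha)$, this is strictly less than $1/\alpha$. So the matrix condition in (5) holds on a neighborhood of $K$.

Finally, if $R$ and $u$ are independent and uniform, so are $u$ and $v$. Each coordinate of a uniform point of $\mathbb S^2$ is uniform on $[-1,1]$, which gives the fraction $(1-\eta)^2$. ∎

*Remark 1.* The switch causes the divergence. If $\sigma$ is frozen at $1$ in (1), then $J\dot s=-Ks+d$ at all times, and $\omega$ is bounded for every $J$ and $K$.

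*Remark 2.* Theorem 2 covers physical bodies, such as thin rods with moments proportional to $(1,\kappa,\kappa)$. The choice $\eta=0.005$ gives a fraction above 99%.

## V. EXAMPLES

The condition $JK+KJ\succ0$ holds whenever $J$ and $K$ commute. This includes every scalar gain, and in particular the gain $K=5I$ simulated in [4]. More generally, Strang's bound on Jordan products [11] gives $JK+KJ\succ0$ for every relative orientation of $J,K\succ0$ when

$$\big(\sqrt{\kappa(J)}-1\big)\big(\sqrt{\kappa(K)}-1\big)<2,$$

where $\kappa(K)$ is the condition number of $K$.

The condition can nevertheless fail for moderate data. Take

$$J=\begin{bmatrix}3&2&0\\2&3&0\\0&0&5\end{bmatrix},\qquad K=\mathrm{diag}(1,7,7).$$

The principal moments are $1,5,5$, and the upper $2\times2$ block of $JK+KJ$ has determinant $-4$. By Theorem 1, a stalled solution exists for every $\lambda$ and every positive multiple of $K$.

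Raising the gain does prevent spin-up. By (2),

$$\tfrac{d}{dt}\,\omega^\top J\omega\le-\big(2k_{\min}-\lambda\|J\|\big)\|\omega\|^2+O(\|\omega\|),$$

where $k_{\min}$ is the least eigenvalue of $K$. All solutions are therefore bounded when $2k_{\min}>\lambda\|J\|$.

## VI. DISCUSSION

This work showed that stable dynamics for $s$ and convergent dynamics on $\{s=0\}$ need not combine into a stable loop when $s$ is discontinuous. The nonlinear PD controller of [4] converges globally when $JK+KJ\succ0$, and it can stall as soon as that matrix is indefinite. For slender bodies and suitable gains it diverges exponentially from most fast initial states.

Theorem 1 assumes exact measurements, so it does not remove the noise sensitivity found in [6]. It also leaves open the case of a single inertia for which $JK+KJ$ is positive semidefinite and singular. Theorem 2 assumes unlimited torque, as [4] does, and its constants come from compactness and are not explicit. The least inertia ratio that permits spin-up, the effect of wide hysteresis, and the behavior of the robust and adaptive controllers of [4] remain to be determined.
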